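# Approximate Hypothesis Testing in Total Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how confusable a set of hypotheses can be in Approximate Hypothesis Testing (AHT) under the total variation distance. For $k$ hypotheses, or for arbitrarily many hypotheses on $k$ letters, the worst-case error exponent at accuracy $\varepsilon$ is the minimum of the binary relative entropy $\mathrm{kl}(\tau\|\tau+\varepsilon)$ over the nonzero values $\tau$ of $k\times k$ zero-sum games with payoffs 0 and 1.**

**This gives the high-confidence sample complexity of learning a distribution on $k$ letters up to an additive constant. The empirical distribution misses the optimal exponent at every rational $\varepsilon$. For almost every $\varepsilon$, it misses it by $k^{-2k}e^{O(k)}$.**

***Index terms*—hypothesis testing, sample complexity, error exponent, Pinsker's inequality, matrix games.**

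## I. Introduction

In AHT, as introduced by Le Gouic, Graczyk, and Moser [1], samples are drawn independently from an unknown member $P$ of a class $\mathcal H\subseteq\mathcal P(\mathcal X)$. The task is to output a distribution within distance $\varepsilon$ of $P$ with probability at least $1-\delta$. The least number of samples that suffices for every $P\in\mathcal H$ is denoted $n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)$.

The obstacles to this task are the *delta sets* of [1], the minimal subsets of $\mathcal H$ that fit in no $\varepsilon$-ball. The most confusable delta set governs the sample complexity, and it may have more than two members. We ask how confusable a delta set can be for the total variation distance

$$d(P,Q):=\sup_{A\subseteq \mathcal X}\big(P(A)-Q(A)\big).\tag{1}$$

In other words, which class of $k$ hypotheses is hardest to approximate, and is it harder than the hardest pair?

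The answer is arithmetic. A *win–lose game* is a zero-sum matrix game with entries in $\{0,1\}$. Let $\mathcal V_k$ be the finite set of nonzero values of $k\times k$ win–lose games, and put

$$E_k(\varepsilon):=\min_{\tau\in\mathcal V_k,\ \tau<1-\varepsilon}\mathrm{kl}(\tau\|\tau+\varepsilon),\tag{2}$$

where $\mathrm{kl}(a\|p):=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. We identify (2) as the worst-case exponent in two steps.

**Step 1** We turn each win–lose game into a set of hypotheses and prove that no other set is more confusable than the best of these. The result is a sharp Pinsker-type inequality for $k$ distributions (Section III).

**Step 2** We derive estimators from this inequality, together with matching converse bounds (Section IV).

**Theorem 1.** Let $k\ge2$ and $0<\varepsilon<1-1/k$.

(a) If $|\mathcal H|\le k$ or $|\mathcal X|\le k$, then for all $\delta\in(0,1)$,

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\le\left\lceil\frac{\ln(1/\delta)+k\ln2}{E_k(\varepsilon)}\right\rceil.\tag{3.a}$$

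(b) For every $E'>E_k(\varepsilon)$, some class of at most $k$ hypotheses on at most $k$ letters satisfies, for all sufficiently small $\delta$,

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)\ge\frac{\ln(1/\delta)}{E'}.\tag{3.b}$$

(c) If $|\mathcal X|=k$, then as $\delta\to0$ with $k$ and $\varepsilon$ fixed,

$$n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal P(\mathcal X),d)=\frac{\ln(1/\delta)-\frac12\ln\ln(1/\delta)}{E_k(\varepsilon)}+O(1).\tag{3.c}$$

For $\varepsilon\ge1-1/k$ no samples are needed, since the uniform mixture of $\mathcal H$, or the uniform distribution on $\mathcal X$, is then a valid output.

**Remark 1.** The bounds of [1] use the multivariate Bhattacharyya distance and differ by a factor of about the number of clusters. Park and Lee [2], building on [3], show that the exact exponent of a finite decision problem is the least multivariate Chernoff information of a minimal incompatible set, which here means a delta set. A general variational theory of large-deviation minimax risks is given in [4]. These works leave the optimization over confusable sets to be solved. For total variation we know of solutions only at the two ends,

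$$E_2(\varepsilon)=-\tfrac12\ln(1-4\varepsilon^2),\qquad E_\infty(\varepsilon):=\min_{0\le\tau<1-\varepsilon}\mathrm{kl}(\tau\|\tau+\varepsilon).\tag{4}$$

The first is Sason's sharp bound on the Chernoff information of a pair [5]. The second is the sharp form of Pinsker's inequality [6] and the worst-case exponent of the empirical distribution [7], [8]. Theorem 1 settles every $k$ in between.

In Section V we determine, up to a factor $e^{O(k)}$ in the denominator, which fractions away from 0 and 1 belong to $\mathcal V_k$. We use this in Section VI to compare $E_k$ with both ends of (4).

## II. Problem Statement

Let $\boldsymbol X=(X_1,\dots,X_n)$ be IID according to $P\in\mathcal H$. Unlike [1], we allow $\mathcal H$ to be infinite. The minimax error probability is

$$\delta_n^*:=\inf_{\hat P}\sup_{P\in\mathcal H}\ \mathbb P\big[d(P,\hat P(\boldsymbol X))>\varepsilon\big],\tag{5}$$

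where $\hat P$ ranges over estimators $\mathcal X^n\to\mathcal P(\mathcal X)$. It is nonincreasing in $n$, and $n^{\mathrm{AHT}}_{\varepsilon,\delta}(\mathcal H,d)$ is the least $n$ with $\delta^*_n\le\delta$.

For $\mathcal D=\{P_1,\dots,P_m\}$, let $p_i$ be the density of $P_i$ with respect to $\nu:=\sum_iP_i$. The *radius*¹ of $\mathcal D$ is

$$\operatorname{rad}(\mathcal D):=\min_{Q\in\mathcal P(\mathcal X)}\max_i d(P_i,Q),\tag{6}$$

so the delta sets are the minimal sets of radius greater than $\varepsilon$. The *multivariate Chernoff information* [3] is

$$C(\mathcal D):=\sup_{s}\ -\ln\int\prod_ip_i^{s_i}\,\mathrm d\nu,\tag{7.a}$$

where $s$ ranges over probability vectors with positive entries. On a finite alphabet, the Gibbs variational formula and the minimax theorem give the familiar identity

$$C(\mathcal D)=\min_{R\in\mathcal P(\mathcal X)}\max_iD(R\|P_i),\tag{7.b}$$

with $D(\cdot\|\cdot)$ denoting relative entropy.

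For $r>0$ and $a\in[0,1]$, define

$$u_r(a):=\max\{p\in[0,1]:\mathrm{kl}(a\|p)\le r\}.\tag{8}$$

The set $\{\mathrm{kl}\le r\}$ is compact and convex, so $u_r$ is concave and continuous. It is nondecreasing because $u_r\le1=u_r(1)$. For $0<a<1$ we have $a<u_r(a)<1$, and by the implicit function theorem $u_r(a)$ is analytic in $(a,r)$ with $\partial_ru_r(a)>0$. The function $u_r$ differs from its chord $1-e^{-r}(1-a)$, on which $\mathrm{kl}<r$ for $0<a<1$. Being analytic, it is therefore strictly concave.

In Sections III and IV we fix $k$ and $\varepsilon$ as in Theorem 1 and write $E:=E_k(\varepsilon)$ and $u:=u_E$. By (2),

$$u(\tau)\le\tau+\varepsilon\qquad\text{for all }\tau\in\mathcal V_k,\tag{9}$$

with equality at a minimizer of (2).

¹ The minimum is attained. If $q$ is the density of the absolutely continuous part of $Q$, then $d(P_i,Q)=\int(p_i-q)_+\,\mathrm d\nu$. We may truncate $q$ at 1 and then raise it to total mass one while keeping $q\le1$. We are thus minimizing a continuous convex function over a weakly compact subset of $L^2(\nu)$.

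## III. Maximally Confusable Sets

The value of a matrix game $M$ is $\operatorname{val}M:=\max_\mu\min_R\mu^{\mathsf T}MR$, with $\mu$ and $R$ probability vectors. A game with $j$ columns has an optimal row strategy supported on at most $j$ rows [9], and deleting the other rows preserves the value. The same holds with rows and columns exchanged. Duplicating a row or column also preserves the value. Hence every win–lose game with at most $k$ rows *or* at most $k$ columns has its value in $\mathcal V_k\cup\{0\}$. The identity matrix shows that $1/k\in\mathcal V_k$.

We borrow the notion of balancedness from cooperative game theory [10].

**Definition 1** *(Balanced Weights).* Let $A_1,\dots,A_m$ be subsets of a finite set $\mathcal Y$. A probability vector $\mu$ is *balanced on $\mathcal Y$ at level $t$* if $\sum_i\mu_i1_{A_i}(x)=t$ for all $x\in\mathcal Y$. If, in addition, $R\in\mathcal P(\mathcal Y)$ satisfies $R(A_i)=t$ whenever $\mu_i>0$, then $(\mu,R)$ is an *equalizing pair*.

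The level of an equalizing pair is the value of the incidence matrix of the sets with $\mu_i>0$. Conversely, every $\tau\in\mathcal V_k$ is the level of an equalizing pair with $m\le k$, $|\mathcal Y|\le k$, and all $\mu_i>0$: take optimal strategies and delete the unused rows and columns.

Such a pair with $\tau<1$ produces hypotheses. For $p\in(\tau,1)$, let

$$P_{i,p}:=p\,R(\,\cdot\mid A_i)+(1-p)\,R(\,\cdot\mid A_i^c),\qquad\mathcal D_p:=\{P_{1,p},\dots,P_{m,p}\}.\tag{10}$$

Every $Q$ satisfies $\sum_i\mu_i\big(P_{i,p}(A_i)-Q(A_i)\big)\ge p-\tau$, and $D(R\|P_{i,p})=\mathrm{kl}(\tau\|p)$. Hence

$$\operatorname{rad}(\mathcal D_p)\ge p-\tau,\qquad C(\mathcal D_p)\le\mathrm{kl}(\tau\|p).\tag{11}$$

**Example 1.** For the sets $\{1,2\},\{1,3\},\{2,3\},\{4\}$, the vectors $\mu=R=\frac15(1,1,1,2)$ form an equalizing pair at level $2/5$. The list of minimal balanced collections on at most four points [10] gives

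$$\mathcal V_2=\{\tfrac12,1\},\qquad\mathcal V_3=\mathcal V_2\cup\{\tfrac13,\tfrac23\},\qquad\mathcal V_4=\mathcal V_3\cup\{\tfrac14,\tfrac25,\tfrac35,\tfrac34\}.$$

Table I shows that the hardest game changes with the accuracy.

TABLE I: THE EXPONENT $E_k(\varepsilon)$, WITH THE MINIMIZING $\tau$ IN PARENTHESES.

| $\varepsilon$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| 0.15 | 0.0472 (1/2) | 0.0461 (1/3) | 0.0452 (2/5) |
| 0.25 | 0.1438 (1/2) | 0.1268 (1/3) | 0.1268 (1/3) |
| 0.45 | 0.8304 (1/2) | 0.4645 (1/3) | 0.4298 (1/4) |

The optimality of (10) rests on the following lemma.

**Lemma 1.** Let $\mu$ be balanced on $\mathcal Y$ for $A_1,\dots,A_m$, with $\min\{m,|\mathcal Y|\}\le k$. For every $R\in\mathcal P(\mathcal Y)$ and every continuous concave $g:[0,1]\to\mathbb R$,

$$\sum_i\mu_i\,g(R(A_i))\le\max_{\mathcal V_k\cup\{0\}}g.\tag{12}$$

**Proof.** By uniform approximation, we may assume that $g$ is smooth and strictly concave. Maximize the left side of (12) over all triples $(\mathcal Y',\mu',R')$ in which $\emptyset\ne\mathcal Y'\subseteq\mathcal Y$, the vector $\mu'$ is balanced on $\mathcal Y'$, and $R'\in\mathcal P(\mathcal Y')$.

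Shrinking $\mathcal Y'$ preserves balancedness, so we may choose a maximizer in which $R'$ has full support. The objective is linear in $\mu'$, so we may also take $\mu'$ to be a vertex of the polytope of vectors balanced on $\mathcal Y'$ at some level.

Let $\gamma_i:=g'(R'(A_i))$ and $\gamma:=\sum_i\mu_i'\gamma_i$. Stationarity in $R'$ says that $\sum_i\mu'_i\gamma_i1_{A_i}$ is constant on $\mathcal Y'$. For small $s>0$, both vectors $\big(\mu_i'(1\pm s(\gamma_i-\gamma))\big)_i$ are therefore balanced probability vectors. Since $\mu'$ is a vertex, $\gamma_i=\gamma$ whenever $\mu_i'>0$.

By strict concavity, the corresponding numbers $R'(A_i)$ coincide. Their $\mu'$-average is the level $t'$ of $\mu'$, so $(\mu',R')$ is an equalizing pair. Thus $t'\in\mathcal V_k\cup\{0\}$, and the maximum equals $g(t')$. ∎

To remove the point 0 from (12), note that a concave $g$ satisfies $\min\{g(0),g(t)\}\le g(1/k)$ for $t\in[1/k,1]$. Consequently,

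$$\min\Big\{g(t),\ \max_{\mathcal V_k\cup\{0\}}g\Big\}\le\max_{\mathcal V_k}g\qquad\text{for }t\in[1/k,1].\tag{13}$$

**Lemma 2.** Let $|\mathcal X|\le k$. Let $\psi:[0,1]\to\mathbb R$ be continuous, concave, and nondecreasing, with $\psi(\tau)\le\tau+\varepsilon$ for all $\tau\in\mathcal V_k$. Then for every $R\in\mathcal P(\mathcal X)$ there is a $Q_R\in\mathcal P(\mathcal X)$ with

$$Q_R(A)\ge\psi(R(A))-\varepsilon\qquad\text{for all nonempty }A\subseteq\mathcal X.\tag{14}$$

**Proof.** By the minimax theorem, it suffices to show that every random nonempty set $A$ satisfies $\mathbb E\,\psi(R(A))-t\le\varepsilon$, where $t:=\max_x\mathbb P[x\in A]$. Note that $t\ge1/k$.

Enlarge $A$ by adding each letter independently with a suitable probability, so that $\mathbb P[x\in A]=t$ for all $x$. This does not decrease $\mathbb E\,\psi(R(A))$, and the law of $A$ is now balanced at level $t$.

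With $g(a):=\psi(a)-a$, we have $\mathbb E\,\psi(R(A))-t=\mathbb E\,g(R(A))$. This is at most $g(t)$ by Jensen's inequality, and it obeys (12). By (13), it is at most $\varepsilon$. ∎

We can now complete Step 1. Most of the work concerns few hypotheses on a large alphabet, where the dual of (6) involves functions in place of sets.

**Theorem 2.** Let $\mathcal D$ be finite, with $|\mathcal D|\le k$ or $|\mathcal X|\le k$. Then

$$\operatorname{rad}(\mathcal D)>\varepsilon\quad\Longrightarrow\quad C(\mathcal D)>E_k(\varepsilon).\tag{15}$$

No larger constant is valid, even when both $|\mathcal D|\le k$ and $|\mathcal X|\le k$.

**Proof.** For sharpness, take a minimizer $\tau$ of (2) and let $p\downarrow\tau+\varepsilon$ in (11).

To prove (15), suppose that $C(\mathcal D)\le E$, and assume for now that $\mathcal X$ is finite. By (7.b), some $R$ has $D(R\|P_i)\le E$ for all $i$. If $|\mathcal X|\le k$, then data processing, (9), and Lemma 2 give $P_i(A)\le u(R(A))\le Q_R(A)+\varepsilon$ for all nonempty $A$, so $\operatorname{rad}(\mathcal D)\le\varepsilon$.

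Assume instead that $m=|\mathcal D|\le k$ and $\operatorname{rad}(\mathcal D)>0$, and put $g(a):=u(a)-a$.

*1) Duality.* Write $P(f)$ for the expectation of $f$ under $P$. By the minimax theorem,

$$\operatorname{rad}(\mathcal D)=\max_{w,f}\Big(\sum_iP_i(f_i)-t\Big),\qquad t:=\max_x\sum_if_i(x),$$

where $w$ is a probability vector and $f_i:\mathcal X\to[0,w_i]$. At a maximizer, $\max_xf_i(x)=w_i$ for all $i$, since otherwise we could scale $f$ up and adjust $w$. Hence $1/k\le t\le1$. Raising the $f_i$ within their ranges, we may assume that $\sum_if_i\equiv t$.

Data processing gives $P_i(f_i)\le w_i\,u(R(f_i)/w_i)$ when $w_i>0$. Jensen's inequality then gives $\operatorname{rad}(\mathcal D)\le g(t)$. By (9) and (13), it remains to show that

$$\operatorname{rad}(\mathcal D)\le\max_{\mathcal V_k\cup\{0\}}g.\tag{16}$$

*2) Relaxation.* For nonempty $\mathcal Y\subseteq\mathcal X$, let $\Pi_{\mathcal Y}$ be the polytope of triples $(w,f,t)$ with $\sum_iw_i=1$ and with $0\le f_i\le w_i$ and $\sum_if_i\equiv t$ on $\mathcal Y$. Maximize

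$$\Phi:=\sum_i\Big(w_i-\sum_{x\in\mathcal Y}\big(w_i-f_i(x)\big)\pi_i(x)\Big)-t$$

over $\mathcal Y$, over $(w,f,t)\in\Pi_{\mathcal Y}$, over $\rho\in\mathcal P(\mathcal Y)$, and over nonnegative vectors $\pi_i$ on $\mathcal Y$ satisfying

$$\sum_x\pi_i(x)\le1,\qquad\sum_x\rho(x)\ln\frac{\rho(x)}{\pi_i(x)}\le E.\tag{17}$$

The maximum exists by compactness, and by part 1) it is at least $\operatorname{rad}(\mathcal D)$. Deleting a point with $\rho(x)=0$ preserves feasibility and does not decrease $\Phi$. We therefore choose a maximizer with $\rho>0$, and hence $\pi_i>0$, on $\mathcal Y$. By linearity, we also take $(w,f,t)$ to be a vertex of $\Pi_{\mathcal Y}$.

*3) The optimal functions are multiples of indicators.* For fixed $(w,f,t)$, the pair $(\rho,\pi)$ solves a convex program. This program is strictly feasible, as $\pi_i=e^{-E/2}\rho$ shows. The Karush–Kuhn–Tucker conditions give numbers $\lambda_i\ge0$ and $\kappa_i\ge w_i$ such that, on $\mathcal Y$,

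$$\lambda_i\frac{\rho}{\pi_i}=\kappa_i-f_i,\qquad\sum_i\lambda_i\ln\frac\rho{\pi_i}\ \text{ is constant}.\tag{18}$$

If $\lambda_i=0$, then $f_i\equiv w_i$, and we set $\chi_i:=0$. Otherwise $f_i<\kappa_i$, and we set $\chi_i(z):=-\lambda_i\ln(1-z/\kappa_i)$.

Let $h_i:=\chi_i\circ f_i$. By (18), $\sum_ih_i$ equals a constant $c$. Let $\omega_i:=\chi_i(w_i)$ if $f_i$ attains the value $w_i$, and $\omega_i:=0$ otherwise. With $\gamma:=\sum_i\omega_i$, the direction

$$(\omega,h,c)-\gamma\,(w,f,t)$$

preserves all equations defining $\Pi_{\mathcal Y}$ and keeps every tight inequality tight. At a vertex such a direction must vanish, so $\chi_i(f_i(x))=\gamma f_i(x)$ for all $i$ and $x$.

When $\lambda_i>0$, the function $\chi_i$ is strictly convex and vanishes at 0, so $\chi_i(z)=\gamma z$ has at most one nonzero root. In all cases, then, $f_i=b_i1_{A_i}$ for a set $A_i\subseteq\mathcal Y$, where $b_i:=\max_xf_i(x)\le w_i$.

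Let $\beta:=\sum_ib_i$. If $0<\beta<1$, our vertex would be a proper convex combination of $(b,f,t)/\beta$ and $(w-b,0,0)/(1-\beta)$. Hence either $b=w$, or $f=0$ and we take all $A_i$ empty. In both cases $f_i=w_i1_{A_i}$, and $w$ is balanced at level $t$.

By (17) and the log-sum inequality, $\mathrm{kl}\big(\rho(A_i)\,\|\,1-\pi_i(\mathcal Y\setminus A_i)\big)\le E$. Therefore

$$\Phi=\sum_iw_i\big(1-\pi_i(\mathcal Y\setminus A_i)\big)-t\le\sum_iw_i\,g(\rho(A_i)),$$

and Lemma 1 yields (16).

*4) General alphabets.* Partition $\mathcal X$, up to a $\nu$-null set, into finitely many cells of positive measure on which each density $p_i$ varies by at most $\eta$. By Hölder's inequality, passing to the cells does not increase (7.a). The induced distributions therefore have a common center at distance at most $\varepsilon$. Spreading its mass within each cell in proportion to $\nu$ gives $\operatorname{rad}(\mathcal D)\le\varepsilon+k\eta$. Now let $\eta\to0$. ∎

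## IV. Optimal Estimators

We turn to Step 2. Let $\hat R$ be the empirical distribution of $\boldsymbol X$. For an integer $na$ with $0<a<1$, Stirling's formula gives the standard bounds

$$\frac{e^{-n\,\mathrm{kl}(a\|p)}}{\sqrt{2n}}\le\mathbb P[\mathrm{Bin}(n,p)=na]\le\frac{e^{-n\,\mathrm{kl}(a\|p)}}{\sqrt{2\pi na(1-a)}}.\tag{19}$$

For the converse bounds, fix a minimizer $\tau$ of (2) and an equalizing pair $(\mu,R)$ at level $\tau$ as in (10).

**Proof of Theorem 1(a).** We show that $\delta_n^*\le2^ke^{-nE}$.

For $|\mathcal H|\le k$, we follow the reduction in [2]. Sort the hypotheses by decreasing likelihood, and output a center of the longest initial segment of radius at most $\varepsilon$. If this fails for the true $P$, then some $\mathcal D\subseteq\mathcal H$ of radius greater than $\varepsilon$ consists of hypotheses at least as likely as $P$.

For fixed $\mathcal D$, the probability of this event is at most the integral of the smallest likelihood in $\mathcal D$. A minimum is at most any weighted geometric mean, so this integral is at most $e^{-nC(\mathcal D)}$. Theorem 2 and a union bound over $\mathcal D$ give the claim.

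For $|\mathcal X|\le k$, output the distribution $Q_{\hat R}$ of Lemma 2 with $\psi=u$. An error implies that $P(A)>Q_{\hat R}(A)+\varepsilon\ge u(\hat R(A))$ for some nonempty $A$. Then $\hat R(A)<P(A)$ and $\mathrm{kl}(\hat R(A)\|P(A))>E$. By Chernoff's bound, this has probability at most $e^{-nE}$ for each $A$. ∎

**Proof of Theorem 1(b).** Choose $p>\tau+\varepsilon$ and $E''$ with $\mathrm{kl}(\tau\|p)<E''<E'$, and let $\mathcal H=\mathcal D_p$. By (11), every output is wrong for some hypothesis. Given an estimator, there is thus an index $i$ such that, with samples drawn from $R$, the output is wrong for $P_{i,p}$ with probability at least $1/k$.

By the law of large numbers, the likelihood ratio of $P_{i,p}$ to $R$ exceeds $e^{-nE''}$ with $R$-probability tending to one. Hence $\delta_n^*\ge e^{-nE''}/(2k)$ for large $n$, which implies (3.b). ∎

**Proof of Theorem 1(c).** It suffices to prove that

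$$\delta_n^*=\Theta\big(n^{-1/2}e^{-nE}\big).\tag{20}$$

*Achievability.* Let $\psi$ agree with $u$ on $[\alpha,1-\alpha]$ and continue along the tangents of $u$ outside this interval. Take $\alpha>0$ so small that $\mathcal V_k\setminus\{1\}\subseteq[\alpha,1-\alpha]$ and $\psi(1)\le1+\varepsilon$. Then Lemma 2 applies, and we output $Q_{\hat R}$.

By strict concavity of $u$, we have $\psi\ge u$, $\psi(0)>u(0)$, and $\psi(1)>1$. We can therefore fix $\beta\in(0,\psi(0))$ with $\mathrm{kl}(\beta\|\psi(0))>E$ and $\psi(1-\beta)\ge1$.

An error implies that $\psi(\hat R(A))<P(A)$ for some $A$. Fix a set $A$ for which this can occur, and let $a$ be the largest multiple of $1/n$ with $\psi(a)<P(A)$. Then $a<1-\beta$, and we must bound $\mathbb P[\hat R(A)\le a]$.

If $a\le\beta$, then $P(A)>\psi(0)$ and Chernoff's bound give at most $e^{-n\,\mathrm{kl}(\beta\|\psi(0))}$, which is $O(n^{-1/2}e^{-nE})$.

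If $a>\beta$, the probability is at most $\mathbb P[\mathrm{Bin}(n,u(a))\le na]$. Moving down from $na$, each term of this tail is at most $a/u(a)$ times the preceding one, and this ratio is bounded away from 1 on $[\beta,1-\beta]$. By (19), the tail is $O(n^{-1/2}e^{-nE})$, uniformly in $P$ and $A$.

*Converse.* Here we let the hard hypothesis depend on $n$ and on the estimator $\hat P$. View $\mathcal Y$ as a subset of $\mathcal X$, draw the samples from $R$, and let $a_i:=\hat R(A_i)$. Balancedness gives

$$\sum_i\mu_ia_i=\tau,\qquad\sum_i\mu_i\hat P(A_i)\le\tau.\tag{21}$$

By Chebyshev's inequality, with probability at least $3/4$ all $i$ satisfy $|a_i-\tau|\le\sqrt{k/n}$.

There are constants $c_1,c_2>0$ such that, for $(a,r)$ near $(\tau,E)$ with $r\ge E$,

$$u_r(a)\ge\tau+\varepsilon+u'(\tau)(a-\tau)-c_2(a-\tau)^2+c_1(r-E).$$

Set $r:=E+K/n$ with a constant $K>c_2k/c_1$. By (21), the linear terms cancel when we average with $\mu$. For large $n$, the event above therefore forces $\sum_i\mu_iu_r(a_i)>\tau+\varepsilon$, and so $\hat P(A_i)<u_r(a_i)-\varepsilon$ for some $i$.

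It follows that there are a fixed index $i$ and a fixed number $a$, with $|a-\tau|\le\sqrt{k/n}$, such that

$$\mathbb P\big[\hat P(A_i)<u_r(a)-\varepsilon\ \big|\ a_i=a\big]\ge\frac3{4k}.\tag{22}$$

Now let the true distribution be $P:=P_{i,u_r(a)}$. Its likelihood ratio to $R$ depends on the samples only through $a_i$, so (22) also holds under $P$. Since $P(A_i)=u_r(a)$, the event in (22) is an error. By (19),

$$\delta_n^*\ge\frac3{4k}\cdot\frac{e^{-K}e^{-nE}}{\sqrt{2n}}.$$

This proves (20). ∎

## V. Values of Win–Lose Games

The behavior of $E_k$ for large $k$ depends on how dense $\mathcal V_k$ is. It is known that $\pm1$ matrices can have inverse entries as large as $k^{(1/2-o(1))k}$ [11], and that optimal strategies of win–lose games can require probabilities as small as $k^{-\Omega(k)}$ [12]. We need a statement about *every* fraction whose denominator is on this scale.

**Theorem 3.**

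(a) Every element of $\mathcal V_k$ is a fraction with denominator at most $(k+1)^{(k+1)/2}$.

(b) For each $\eta\in(0,1/2)$ there is a $c_\eta>0$ such that, for large $k$, the set $\mathcal V_k$ contains every fraction in $[\eta,1-\eta]$ with denominator at most $(c_\eta k)^{k/2}$.

We work with payoffs in $[-1,1]$. The first lemma shows that a few rows and columns with fractional entries cost little.

**Lemma 3.** Let $G$ have $j$ columns and entries in $[-1,1]\cap\frac1L\mathbb Z$, where $L$ is a positive integer. Suppose that all entries outside $s$ exceptional rows and $s$ exceptional columns are $\pm1$. Then $(1+\operatorname{val}G)/2\in\mathcal V_{j+6L^2s}\cup\{0\}$.

**Proof.** Replace each row by $2L$ rows and each exceptional column by $2L$ columns. An entry in an exceptional column becomes a circulant $\pm1$ block whose mean is that entry. Every other entry is repeated. Each player can reproduce any old strategy by mixing uniformly within blocks, so the value is unchanged.

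There are now at most $j+2Ls$ columns, and at most $2Ls$ rows contain entries other than $\pm1$. Keep at most $j+2Ls$ rows that support an optimal strategy. Then repeat the replacement with rows and columns exchanged. The result is a $\pm1$ game with the same value and at most $j+2Ls+4L^2s$ rows. Finally, map each payoff $z$ to $(1+z)/2$. ∎

The second lemma stores a fraction in a linear system. A Hadamard matrix of order $m$ lets us multiply $m$ unknowns by $m/4$ using only $m$ auxiliary unknowns.

**Lemma 4.** Let $m\ge8$ be the order of a Hadamard matrix, let $B:=m/4$, and let $\theta\in[0,1)$ be a fraction with denominator less than $B^m$. There is an invertible integer matrix $N$ of order $2m+O(\ln m)$, with entries of modulus at most 3, that contains a $2m\times2m$ block of $\pm1$ entries and satisfies

$$e_{\rm out}^{\mathsf T}N^{-1}e_{\rm in}=\theta,\qquad\|N^{-1}e_{\rm in}\|_1\le4,\qquad\|N^{-\mathsf T}e_{\rm out}\|_1\le4.\tag{23}$$

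Here the unit vectors $e_{\rm in}$ and $e_{\rm out}$ select a row and a column, respectively, that do not meet the block.

**Proof.** We first obtain (23) with $O(m^4)$ in place of 4.

Write $\theta=p/q$ with $B^{m-1}\le q<B^m$, and let $\ell:=\lceil\log_2B\rceil$. Expand $q=\sum_{j=1}^mq_jB^{j-1}$ in base $B$, and expand each digit in binary as $q_j=\sum_{i=1}^\ell q_{ji}2^{\ell-i}$. Define $p_{ji}$ in the same way.

Let $H$ be a $\pm1$ matrix with $H^{\mathsf T}H=mI$. The unknowns are $x_1,\dots,x_{m+1}$, a vector $y\in\mathbb R^m$, and scalars $\sigma,\sigma',z_1,\dots,z_\ell,z'_1,\dots,z'_\ell$. With $x:=(x_1,\dots,x_m)$, $x^+:=(x_2,\dots,x_{m+1})$, and $z_0=z_0':=0$, consider the square system

$$\begin{aligned}
Hx-2y+(\mathbf 1^{\mathsf T}y-\sigma)\mathbf 1&=0,&\qquad\mathbf 1^{\mathsf T}y-\sigma&=0,\\
H^{\mathsf T}y-2x^++(\mathbf 1^{\mathsf T}x-\sigma')\mathbf 1&=0,&\mathbf 1^{\mathsf T}x-\sigma'&=0,\\
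z_i-2z_{i-1}-\textstyle\sum_jq_{ji}x_j&=0,&z'_i-2z'_{i-1}-\textstyle\sum_jp_{ji}x_j&=0\quad(1\le i\le\ell),\\
z_\ell&=1.
\end{aligned}\tag{24}$$

In the two vector equations, all coefficients of $x$ and $y$ are $\pm1$. These form the block. The input row is the last equation, and the output column is that of $z'_\ell$. The system forces $x_{j+1}=Bx_j$, hence $z_\ell=qx_1$ and $z_\ell'=px_1=\theta$.

Now replace the right sides of (24) by arbitrary numbers in $[-1,1]$. Any solution satisfies $x_{j+1}=Bx_j+O(m)$. Solving backwards gives $x_j=B^{j-m}x_m+O(1)$ for $j\le m$. Thus

$$z_\ell=\sum_jq_jx_j+O(m)=qB^{1-m}x_m+O(m^2).$$

Since $|z_\ell|\le1$ and $qB^{1-m}\ge1$, we get $|x_m|=O(m^2)$ and $\|x\|_1=O(m^2)$. It follows that every unknown is $O(m^3)$. The matrix is therefore invertible, and the entries of its inverse are $O(m^3)$. Both norms in (23) are at most some $K_0=O(m^4)$ that does not depend on $\theta$.

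To reduce the norms, take a system $N\xi=e_{\rm in}$ with output $\theta'\in[0,1)$ and both norms at most $K$. For a digit $c\in\{0,1,2,3\}$, adjoin two unknowns $\zeta,\omega$ and form

$$2\zeta=1,\qquad N\xi-\zeta e_{\rm in}=0,\qquad2\omega-e_{\rm out}^{\mathsf T}\xi-c\,\zeta=0.$$

The first equation is the new input and $\omega$ is the new output. The new matrix is block triangular and invertible. With $\theta'':=(\theta'+c)/4$, the two vectors in (23) become

$$\big(\tfrac12,\ \tfrac12N^{-1}e_{\rm in},\ \theta''\big)\qquad\text{and}\qquad\big(\theta'',\ \tfrac12N^{-\mathsf T}e_{\rm out},\ \tfrac12\big).$$

So the output is $\theta''$, and both norms are at most $(K+3)/2$.

Let $J:=\lceil\log_2K_0\rceil$. Apply (24) to the fractional part of $4^J\theta$, and then prepend the first $J$ base-4 digits of $\theta$ one at a time. The final output is $\theta$, and the norms are at most $3+2^{-J}K_0\le4$. ∎

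**Proof of Theorem 3.** Part (a) is classical. By the Shapley–Snow theorem [9], a nonzero value equals $\det M/(\mathbf 1^{\mathsf T}\operatorname{adj}(M)\mathbf 1)$ for some square submatrix $M$. Up to sign, this denominator is the determinant of $M$ bordered by ones with a zero in the corner. Hadamard's inequality gives the bound.

For part (b), take $N$ from Lemma 4, and multiply each row and each column that misses the block by $1/6$. Call the result $\tilde N$, and put $\alpha:=e_{\rm in}/144$ and $\beta:=e_{\rm out}/144$. By (23), the vectors $\xi:=\tilde N^{-1}\alpha$ and $\zeta:=\tilde N^{-\mathsf T}\beta$ have $\ell_1$-norm at most 1, and

$$\beta^{\mathsf T}\xi=\zeta^{\mathsf T}\alpha=\theta/576=:w.$$

Negating column $j$ of $\tilde N$ together with $\beta_j$ negates $\xi_j$ and leaves $\zeta$ and $w$ unchanged. The same applies to rows, $\alpha$, and $\zeta$; sign switching is used for a similar purpose in [12]. We may thus assume that $\xi,\zeta\ge0$. In the game

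$$G:=\begin{pmatrix}0&\beta^{\mathsf T}\\ \alpha&\ \alpha\mathbf 1^{\mathsf T}+\mathbf 1\beta^{\mathsf T}-\tilde N\end{pmatrix},$$

the column strategy $(1-\|\xi\|_1,\xi)$ and the row strategy $(1-\|\zeta\|_1,\zeta)$ each yield the payoff $w$ against every reply. The entries of $G$ lie in $[-1,1]\cap\frac1{144}\mathbb Z$, and they are $\pm1$ outside $O(\ln m)$ rows and columns.

This covers values in $(0,1/576)$. To reach other values, border $G$ by a row and a column with all entries equal to $b$, except for a corner entry $c$. If $(w-b)(c-b)>0$, the new value $v$ is given by

$$\frac1{v-b}=\frac1{w-b}+\frac1{c-b}.\tag{25}$$

Indeed, each player obtains the constant payoff $v$ by using the old strategy with probability $(v-b)/(w-b)$ and the new row or column otherwise.

Given $v_0\in(-1,1)$, pick $w_0\in(0,1/576)$ with $w_0\ne v_0$. Choose a rational $b\in(-1,1)$ close to $v_0$, with $v_0$ strictly between $b$ and $w_0$. The solution $c$ of (25) at $(v_0,w_0)$ satisfies $(w_0-b)(c-b)>0$ and is close to $v_0$, so it lies in $(-1,1)$. Replace $c$ by a nearby rational.

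Then (25) defines a fixed fractional linear map $v\mapsto w$ with rational coefficients. It sends a neighborhood of $v_0$ into $(0,1/576)$, with the sign condition intact, and it enlarges denominators by at most a constant factor. Finitely many such neighborhoods cover $[2\eta-1,1-2\eta]$. By Lemma 3, every fraction in $[\eta,1-\eta]$ with denominator at most $c'(m/4)^m$ therefore lies in $\mathcal V_{2m+O(\ln m)}$, where the constants depend only on $\eta$.

Finally, a Hadamard matrix of order $m$ exists whenever $m-1$ is a prime congruent to 3 modulo 4 [13]. By the prime number theorem for progressions, with its classical error term, such an $m$ lies in $[k/2-k/\ln k,\ k/2-\sqrt k\,]$ for all large $k$. For this $m$ we have $2m+O(\ln m)\le k$ and $(m/4)^m\ge e^{-k}(k/9)^{k/2}$. ∎

## VI. Pairs and the Empirical Distribution

We conclude by comparing Theorem 1 with the two classical exponents in (4). Under expected total variation loss on a fixed alphabet, the empirical distribution is asymptotically minimax, including the constant [14]. At fixed accuracy and vanishing error probability, it almost never is.

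**Corollary 1.**

(a) For each $k\ge2$, we have $E_k(\varepsilon)>E_\infty(\varepsilon)$ for all but finitely many $\varepsilon\in(0,1-1/k)$. All exceptions are transcendental.

(b) For almost every $\varepsilon\in(0,1)$, as $k\to\infty$,

$$\ln\big(E_k(\varepsilon)-E_\infty(\varepsilon)\big)=-2k\ln k+O(k).\tag{26}$$

(c) For $k\ge3$ there is a threshold $\gamma_k$, with $\ln\gamma_k=-\frac k2\ln k+O(k)$, such that $E_k(\varepsilon)=E_2(\varepsilon)$ for $\varepsilon\le\gamma_k/2$ and $E_k(\varepsilon)<E_2(\varepsilon)$ for $\gamma_k\le\varepsilon<1/2$.

**Proof.** With $\varphi(z):=1/(z(1-z))$, we have

$$F(\tau):=\mathrm{kl}(\tau\|\tau+\varepsilon)=\int_0^\varepsilon s\,\varphi(\tau+s)\,\mathrm ds.\tag{27}$$

Since $\varphi''\ge32$, we get $F''\ge16\varepsilon^2$. Moreover,

$$F'(\tau)=\ln\frac{\tau(1-\tau-\varepsilon)}{(\tau+\varepsilon)(1-\tau)}+\frac\varepsilon{(\tau+\varepsilon)(1-\tau-\varepsilon)}\tag{28}$$

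increases from $-\infty$ to $\infty$ on $(0,1-\varepsilon)$. So $F$ has a unique minimizer $\tau^*(\varepsilon)$, which is analytic in $\varepsilon\in(0,1)$. Because $\varphi$ decreases up to $1/2$ and increases afterwards, (27) gives $1/2-\varepsilon<\tau^*(\varepsilon)<1/2$. In particular, $\tau^*$ is not constant.

(a) The equality $E_k=E_\infty$ holds exactly when $\tau^*(\varepsilon)\in\mathcal V_k$. By analyticity, such $\varepsilon$ have no accumulation point in $(0,1)$. By the bounds on $\tau^*$, they do not accumulate at 0 either. If one of them were algebraic, then (28) would make the exponential of a nonzero algebraic number algebraic, contradicting the Hermite–Lindemann theorem.

(b) For fixed $\varepsilon$ and large $k$, the difference $E_k-E_\infty$ is within constant factors of $\operatorname{dist}(\tau^*,\mathcal V_k)^2$.

By the Borel–Cantelli lemma, almost every real $\tau$ admits a $c>0$ with

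$$|\tau-p/q|\ge\frac c{q^2\ln^2(2q)}\qquad\text{for all fractions }p/q.\tag{29}$$

Preimages of null sets under a nonconstant analytic function are null, so $\tau^*(\varepsilon)$ satisfies (29) for almost every $\varepsilon$. Theorem 3(a) then gives $\operatorname{dist}(\tau^*,\mathcal V_k)\ge k^{-k}e^{-O(k)}$.

Conversely, fix $\eta<\tau^*$ and let $T:=\lfloor(c_\eta k)^{k/2}\rfloor$. Dirichlet's theorem gives a fraction with $q\le T$ and $|\tau^*-p/q|\le1/(qT)$. By (29), $q\ge cT/\ln^2(2T)$. For large $k$ this fraction lies in $\mathcal V_k$ by Theorem 3(b), so $\operatorname{dist}(\tau^*,\mathcal V_k)\le k^{-k}e^{O(k)}$.

(c) Let $1/2-\gamma_k$ be the largest element of $\mathcal V_k$ below $1/2$. Theorem 3(a) bounds $\gamma_k$ from below. Theorem 3(b), applied to the fractions $j/(2j+1)$, bounds it from above.

If $\varepsilon\le\gamma_k/2$, then $|\tau+s-1/2|\ge s$ for all $\tau\in\mathcal V_k$ and $s\in[0,\varepsilon]$. By (27), $\tau=1/2$ is then a minimizer of (2).

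For the other claim, let $\varepsilon<1/2$. The symmetry and monotonicity of $\varphi$ give

$$F(\tfrac12-\varepsilon)=\int_0^\varepsilon(\varepsilon-s)\,\varphi(\tfrac12+s)\,\mathrm ds<F(\tfrac12).$$

By convexity, $F(1/2-\gamma_k)<F(1/2)$ whenever $\gamma_k\le\varepsilon$. ∎

Thus, unless $\varepsilon$ is superexponentially small in $k$, no two-point argument gives the worst-case exponent. The delta sets with more than two members introduced in [1] are needed even for learning a discrete distribution in total variation.

## References

[1] N. Le Gouic, R. Graczyk, and S. Moser, "Approximate hypothesis testing."

[2] H.-Y. Park and S.-H. Lee, "Optimal regret exponents for Bayesian statistical decision problems," arXiv:2606.08895, 2026.

[3] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, art. 76, 2024.

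[4] A. Puhalskii and V. Spokoiny, "On large-deviation efficiency in statistical inference," *Bernoulli*, vol. 4, 1998.

[5] I. Sason, "Tight bounds for symmetric divergence measures and a new inequality relating $f$-divergences," arXiv:1502.06428, 2015.

[6] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," Hewlett-Packard Labs, Tech. Rep., 2003.

[8] D. Berend, P. Harremoës, and A. Kontorovich, "Minimum KL-divergence on complements of $L_1$ balls," arXiv:1206.6544, 2012.

[9] L. S. Shapley and R. N. Snow, "Basic solutions of discrete games," in *Contributions to the Theory of Games*, Ann. Math. Studies, no. 24, pp. 27–35, 1950.

[10] L. S. Shapley, "On balanced sets and cores," *Naval Res. Logist. Quart.*, vol. 14, 1967.

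[11] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, pp. 133–160, 1997.

[12] K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii, and E. Tsigaridas, "Patience of matrix games," arXiv:1206.1751, 2012.

[13] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, 1933.

[14] Y. Han, J. Jiao, and T. Weissman, "Minimax estimation of discrete distributions under $\ell_1$ loss," arXiv:1411.1467, 2014.
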